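# Smoothness in the Ridge Parameter: A Short Proof of the Finite-Capacity Mellin–Barnes Expansion

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhao and Ren (2026) expand the spectral risk of a power-law ridge model to all orders in its cutoff scale $M$, with an exact integral remainder. Their proof shifts a Mellin contour, which requires estimates for the filter kernel and the zeta function in vertical strips. We prove the same theorem without shifting a contour or estimating either function. The proof rests on one observation: the risk series minus the corresponding integral over $[1,\infty)$ is a smooth function of the ridge parameter $\varepsilon=M^{-q}$, including at $\varepsilon=0$. This follows by iterating the integral test, with no Bernoulli numbers or Euler–Maclaurin formula. The expansion is then Taylor's theorem, and one Fourier inversion identifies the remainder. We recover the whole statement: every truncation order, every $M>0$, the same remainder constant, and the signs of the three leading coefficients.

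## 1. Introduction

The loss of a neural network often falls roughly as a power of its parameter count $N$ (Kaplan et al., 2020). Ridge regression with a power-law spectrum is a standard solvable model of this behavior (Caponnetto and De Vito, 2007; Bordelon et al., 2020). In the version studied by Zhao and Ren (2026), the capacity-limited risk is

$$
\mathcal E(M)=\sum_{n\ge1}c\,n^{-r}(1+b\,n^{-\delta})\,\psi_q(n/M),\qquad \psi_q(u)=(1+u^{-q})^{-2},\qquad M=N^\kappa. \tag{1}
$$

Their main theorem, the *Finite-Capacity Mellin–Barnes Expansion* of their Section 3.1, describes all corrections to the leading power law in (1). That theorem is our subject. We do not treat their results on data mixing and compute allocation.

One established route to such expansions is contour shifting (Flajolet et al., 1995). Each of the two sums in (1) is a generalized Mathieu series. Its expansion and integral remainder are a special case of Zastavnyi (2009, Theorem 1.3 and equations (4.15)–(4.16)); see also Paris (2016). Both Zastavnyi and Zhao–Ren invert a Mellin transform and move the line of integration across its poles. To justify the move, they combine exponential decay of the kernel with polynomial growth of $\zeta$ in vertical strips. Zhao and Ren derive the latter from Euler–Maclaurin summation, Riemann's functional equation and Stirling's formula.

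A second route extends the Euler–Maclaurin formula to summands with an algebraic singularity at an endpoint (Navot, 1961; Lyness and Ninham, 1967; Zagier, 2006; Sidi, 2012). It needs the summation formula to all orders and a separate analysis of the singular endpoint. It yields an asymptotic expansion, after which the exact remainder still has to be identified. Table 1 compares both routes with ours.

**Table 1.** What each route needs in order to expand (1).

| Task | Contour shifting | Euler–Maclaurin | This paper |
|---|---|---|---|
| Reaching all orders | Inversion and residues on growing rectangles | Bernoulli functions, repeated integration by parts, endpoint analysis | One recursion and Taylor's theorem |
| Main estimate | Decay of the kernel and growth of $\zeta$ in strips | Remainder bound for a singular summand | A polynomial is bounded on $[0,1]$ |
| Exact remainder | From the strip estimates | Needs a further argument | Fourier inversion |

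Several of our ingredients have precedents. Regularizing a sum minus an integral goes back to Euler and Ramanujan (Hardy, 1949). The closest idea is in Guillemin et al. (2006), who use Euler–Maclaurin to show that this difference is holomorphic in a parameter measuring the order of the summand. Comparison on unit intervals is a known way to continue $\zeta$ (Everest et al., 2009), and Pinelis (2015) gives a different summation formula without Bernoulli numbers. Our identification of the remainder is the standard "direct mapping" computation (Flajolet et al., 1995).

Our contribution is a shorter argument built from these ideas. It has two parts.

1. *Smoothness in the ridge parameter (Section 3.1).* Differentiating the summand in $\varepsilon$ costs a factor $x^q$, and subtracting its moving average gains a factor $x^{-1}$. The gain can be repeated as often as needed, so the sum minus the integral is smooth at $\varepsilon=0$ (Proposition 4).
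2. *The full expansion (Section 3.2).* Taylor's theorem gives the expansion and also controls the derivatives of its remainder. That control makes the Mellin–Barnes integral converge, so the strip estimates are never needed (Theorem 5).

Section 2 fixes notation and states two lemmas. Section 3 gives the main results, Section 4 checks them on a closed-form example, and Section 5 discusses the method. Appendices A and B contain the complete proofs.

## 2. Problem Setup and Preliminaries

Besides calculus, dominated convergence, Fubini's theorem and the identity theorem, we use two textbook facts.

- The function $\zeta^*(w):=\zeta(w)-1/(w-1)$ is entire.
- If $g$ is continuous and both $g$ and $\hat g(t):=\int_{\mathbb R}g(v)e^{-itv}\,dv$ are integrable, then $g(v)=\frac1{2\pi}\int_{\mathbb R}\hat g(t)e^{itv}\,dt$ for every $v$.

No result of Zhao and Ren is assumed.

### 2.1 Spectral Risk and Filter Kernel

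**Assumption 1 (Power-Law Source and Rational Filter).** The risk $\mathcal E(M)$ is given by (1), with $c,q,\kappa,\delta>0$, $r>1$ and $b\ge0$.

This is the quantity that Zhao and Ren denote by $\mathcal E_{\rm spec}(N)$. The differentiated geometric series gives

$$
\psi_q(u)=\sum_{m\ge2}a_mu^{mq}\quad(0<u<1),\qquad a_m:=(-1)^m(m-1)\quad(m\ge2), \tag{2}
$$

and we set $a_0=a_1=0$. The filter kernel is $\Psi_q(s):=\int_0^\infty\psi_q(u)u^{s-1}\,du$ for $-2q<\Re s<0$. Integrating (2) term by term shows that, for any $\tau\in(0,1)$,

$$
\Psi_q(s)=\int_\tau^\infty\psi_q(u)u^{s-1}\,du+\sum_{m\ge2}a_m\frac{\tau^{s+mq}}{s+mq}. \tag{3}
$$

The right side is meromorphic on $\Re s<0$, with poles only at $-mq$ for $m\ge2$. It is therefore the continuation of $\Psi_q$ to that half-plane.

### 2.2 Iterated Integral Test

For a function $h$ on $[1,\infty)$, define its discretization error (when it converges) and its deviation from the unit moving average:

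$$
Lh:=\sum_{n\ge1}h(n)-\int_1^\infty h(x)\,dx,\qquad Dh(x):=h(x)-\int_x^{x+1}h(t)\,dt.
$$

The operator $D$ improves decay as a derivative does. Replacing $h$ by $Dh$ changes $Lh$ only by an integral over a bounded interval.

**Lemma 2 (Iterated Integral Test).** *Let $h:[1,\infty)\to\mathbb C$ be smooth and let $K\ge0$ be an integer. Then*

$$
|D^Kh(x)|\le\max_{[x,x+K]}|h^{(K)}|. \tag{4}
$$

*If $h(x)=O(x^{-z})$ for some $z>1$, then $Lh=\int_1^2(2-x)h(x)\,dx+L(Dh)$, and hence*

$$
Lh=L_Kh:=\sum_{k=0}^{K-1}\int_1^2(2-x)\,D^kh(x)\,dx+L(D^Kh). \tag{5}
$$

The proof is in Appendix A.1.

### 2.3 Sign of the Zeta Function

The following classical fact is needed only for the sign of one coefficient.

**Lemma 3 (Negativity of $\zeta$).** *For $-2<z<1$ we have $\zeta(z)<0$.*

Appendix A.2 proves it without the functional equation.

## 3. Finite-Capacity Approximation via Ridge Smoothness

We work in the ridge parameter $\varepsilon:=M^{-q}$, in which infinite capacity is the endpoint $\varepsilon=0$. For $z>1$, $x\ge1$ and $\varepsilon\ge0$, put

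$$
f_z(x,\varepsilon):=x^{-z}\Big(\frac{\varepsilon x^q}{1+\varepsilon x^q}\Big)^2,\qquad G_z(\varepsilon):=Lf_z(\cdot,\varepsilon).
$$

Then $f_z(x,M^{-q})=x^{-z}\psi_q(x/M)$, so $\mathcal E(M)=c\sum_nf_r(n,\varepsilon)+cb\sum_nf_{r+\delta}(n,\varepsilon)$.

### 3.1 Smoothness of the Discretization Error

In general, neither the sum of $f_z$ nor its integral is smooth at $\varepsilon=0$. Their difference always is.

**Proposition 4 (Ridge Smoothness).** *For all $z>1$ and $q>0$, the function $G_z$ belongs to $C^\infty[0,\infty)$, and*

$$
\frac{G_z^{(m)}(0)}{m!}=a_m\,\zeta^*(z-mq)\qquad(m\ge0). \tag{6}
$$

The proof is in Appendix B.1.

### 3.2 Risk Expansion and Exact Remainder

In the notation of Zhao and Ren, the exponent set and the Mellin integrand are

$$
\mathcal P:=\{r-1,\ r+\delta-1\}\cup\{mq:m\ge2\},\qquad \Phi(s;M):=cM^s\Psi_q(s)\{\zeta(r+s)+b\,\zeta(r+\delta+s)\}.
$$

For $\rho\in(0,\infty)\setminus\mathcal P$, their remainder and remainder constant are

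$$
R_\rho(M):=\frac1{2\pi i}\int_{-\rho-i\infty}^{-\rho+i\infty}\Phi(s;M)\,ds,\qquad C_\rho:=\frac1{2\pi}\int_{\mathbb R}|\Phi(-\rho+it;1)|\,dt.
$$

Also put $\alpha_\infty:=\kappa(r-1)$, $\Delta_g:=\kappa\delta$, $\Delta_f:=\kappa(2q-r+1)$ and $\varrho:=\Delta_f/\Delta_g$.

**Theorem 5 (Finite-Capacity Expansion; Zhao and Ren, 2026).** *Under Assumption 1, suppose that neither $r-1$ nor $r+\delta-1$ equals $mq$ for an integer $m\ge2$. Let $\rho\in(0,\infty)\setminus\mathcal P$. Then $0<C_\rho<\infty$, and for every $M>0$,*

$$
\mathcal E(M)=A_0M^{-(r-1)}\mathbf 1_{\{r-1<\rho\}}+A_gM^{-(r+\delta-1)}\mathbf 1_{\{r+\delta-1<\rho\}}+\sum_{\substack{m\ge2\\ mq<\rho}}A_{f,m}M^{-mq}+R_\rho(M), \tag{7}
$$

*where $|R_\rho(M)|\le C_\rho M^{-\rho}$ and*

$$
A_0=c\,\Psi_q(1-r),\qquad A_g=cb\,\Psi_q(1-r-\delta),\qquad A_{f,m}=c\,a_m\{\zeta(r-mq)+b\,\zeta(r+\delta-mq)\}.
$$

*If, in addition,*

$$
0<r-1<r+\delta-1<2q<\rho<3q,\qquad -2<r-2q<r+\delta-2q<1, \tag{8}
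$$

*then, with $A_f:=A_{f,2}$,*

$$
\mathcal E(N^\kappa)=A_0N^{-\alpha_\infty}+A_gN^{-(\alpha_\infty+\Delta_g)}+A_fN^{-(\alpha_\infty+\Delta_f)}+R_\rho(N^\kappa). \tag{9}
$$

*In this regime $\varrho>1$, $A_0>0$, $A_f<0$ and $A_g\ge0$, with $A_g>0$ when $b>0$.*

*Proof sketch.* By (3), the integral of $f_z$ over $[1,\infty)$ equals $\Psi_q(1-z)M^{1-z}$ plus a power series in $\varepsilon$ that converges for $\varepsilon<1$. Adding $G_z$ and using Proposition 4 gives, for $M>1$,

$$
\mathcal E(M)=A_0M^{1-r}+A_gM^{1-r-\delta}+H(M^{-q}), \tag{10}
$$

where $H\in C^\infty[0,1)$ has Taylor series $\sum_{m\ge2}A_{f,m}\varepsilon^m$ at $0$. Taylor's theorem now gives the expansion. The truncation error, multiplied by $M^\rho$ and viewed as a function of $\ln M$, has Fourier transform $\Phi(-\rho+it;1)$. Inversion identifies the error with $R_\rho$. The complete proof is in Appendix B.2. ∎

**Remark 6 (Pole Confluence).** Proposition 4 has no separation hypothesis, so the same argument handles a collision $z-1=mq$. Subtract $a_m/(s+mq)$ from both sides of (3) and let $s\to-mq$. The $m$-th term becomes $a_m\ln\tau$, and the left side tends to a finite limit $\Psi^{\rm reg}_{q,m}$. Taking $\tau=1/M$ and using $\zeta^*(1)=\gamma_E$, Euler's constant, shows that the two colliding terms of $\sum_nf_z(n,M^{-q})$ are replaced by

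$$
\big\{a_m(\ln M+\gamma_E)+\Psi^{\rm reg}_{q,m}\big\}M^{-mq}.
$$

This is the logarithmic term found by Zastavnyi (2009) and by Zhao and Ren (2026).

## 4. Closed-Form Verification

Take $q=2$, $r=4$, $c=1$ and $b=0$. Differentiating the partial fraction expansion of $\coth$ gives

$$
\mathcal E(M)=\sum_{n\ge1}\frac1{(n^2+M^2)^2}=\frac{\pi\coth\pi M}{4M^3}+\frac{\pi^2}{4M^2\sinh^2\pi M}-\frac1{2M^4}.
$$

Theorem 5 gives $A_0=\int_0^\infty(1+u^2)^{-2}\,du=\pi/4$, $A_{f,2}=\zeta(0)=-1/2$, and $A_{f,m}=a_m\zeta(4-2m)=0$ for $m\ge3$. All three agree with the closed form. Here $H(\varepsilon)+\varepsilon^2/2$ is positive for $\varepsilon>0$ but vanishes to infinite order at $0$. The smoothness in (10) therefore cannot be improved to analyticity.

## 5. Discussion

The contour proof first shows that $\Phi$ decays in vertical strips and then deduces that the remainder is small. We argue in the opposite order. The remainder and its derivatives are small by Taylor's theorem, and $\Phi$ is integrable on the relevant line because it is the Fourier transform of the weighted remainder. This is why Stirling's formula, the functional equation and the closed form of $\Psi_q$ all drop out.

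Lemma 2 is a relative of the Euler–Maclaurin formula, and that formula could be substituted for it. Our argument does not need the coefficients that Euler–Maclaurin computes. It needs only that the correction terms in (5) are integrals over bounded intervals, since such terms are automatically smooth in $\varepsilon$. Working on $[1,\infty)$ and differentiating in $\varepsilon$ also means that no summation formula is applied at a singular endpoint.

## Appendix A. Proofs for Section 2: Problem Setup and Preliminaries

### A.1 Proof of Lemma 2 (Iterated Integral Test)

Since $Dh(x)=\int_0^1\big(h(x)-h(x+t)\big)\,dt$, we have $|Dh(x)|\le\max_{[x,x+1]}|h'|$ and $(Dh)'=D(h')$. Induction gives (4).

If $h=O(x^{-z})$ with $z>1$, then $Dh=O(x^{-z})$ as well. The definition of $D$ gives $\sum_{n\ge1}Dh(n)=Lh$. By Fubini's theorem,

$$
\int_1^\infty Dh(x)\,dx=\int_1^\infty\big(1-\min\{t-1,1\}\big)h(t)\,dt=\int_1^2(2-t)h(t)\,dt.
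$$

Subtracting these identities gives $L(Dh)=Lh-\int_1^2(2-t)h(t)\,dt$. Applying this to $h,Dh,\dots,D^{K-1}h$ proves (5). ∎

### A.2 Proof of Lemma 3 (Negativity of $\zeta$)

We use the classical integral for the alternating zeta function, with its kernel differentiated twice. For $t>0$,

$$
\sum_{n\ge1}(-1)^{n-1}n^2e^{-nt}=\frac{d^2}{dt^2}\frac1{e^t+1}=\frac{e^t(e^t-1)}{(e^t+1)^3}>0.
$$

Termwise integration against $t^{z+1}$ converges absolutely for $\Re z>1$ and gives

$$
(1-2^{1-z})\,\Gamma(z+2)\,\zeta(z)=\int_0^\infty t^{z+1}\frac{e^t(e^t-1)}{(e^t+1)^3}\,dt.
$$

Both sides are holomorphic on $\Re z>-2$, so the identity holds there. For $-2<z<1$, the integral and $\Gamma(z+2)$ are positive, while $1-2^{1-z}<0$. ∎

## Appendix B. Proofs for Section 3: Finite-Capacity Approximation via Ridge Smoothness

### B.1 Proof of Proposition 4 (Ridge Smoothness)

Fix $m\ge0$ and an integer $K\ge mq$.

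**Step 1: Differentiability.** Put $y:=(1+\varepsilon x^q)^{-1}\in(0,1]$. Then

$$
f_z=x^{-z}(1-y)^2,\qquad \partial_\varepsilon y=-x^qy^2,\qquad \partial_xy=-q\,x^{-1}y(1-y).
$$

By induction, $\partial_x^K\partial_\varepsilon^jf_z=x^{jq-K-z}Q_{j,K}(y)$ for some polynomial $Q_{j,K}$. Polynomials are bounded on $[0,1]$, so (4) gives a constant $C$ with

$$
|D^K\partial_\varepsilon^jf_z(x,\varepsilon)|\le Cx^{-z}\qquad(x\ge1,\ \varepsilon\ge0,\ 0\le j\le m).
$$

By (5), $G_z=L_Kf_z$. The bound above allows the sum and the integral in $L(D^Kf_z)$ to be differentiated $m$ times, by dominated convergence. The other terms of $L_Kf_z$ are integrals of smooth functions over $[1,2]$. Hence $G_z\in C^m[0,\infty)$ and $G_z^{(m)}=L_K\partial_\varepsilon^mf_z$.

**Step 2: Taylor coefficients.** By (2), $\partial_\varepsilon^mf_z(x,0)=m!\,a_mx^{mq-z}$. By (4), the function $w\mapsto L_K(x^{-w})$ is holomorphic on $\Re w>1-K$, because there

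$$
|D^K(x^{-w})|\le|w(w+1)\cdots(w+K-1)|\,x^{-\Re w-K}.
$$

By (5), it equals $L(x^{-w})=\zeta^*(w)$ for $\Re w>1$, and hence on the whole half-plane. That half-plane contains $w=z-mq$, which proves (6). ∎

### B.2 Proof of Theorem 5 (Finite-Capacity Expansion)

**Step 1: The smooth decomposition.** Let $z\in\{r,r+\delta\}$ and $M>1$. By hypothesis, $1-z$ is not a pole of $\Psi_q$. Formula (3) with $s=1-z$ and $\tau=1/M$ gives

$$
\int_1^\infty f_z(x,\varepsilon)\,dx=M^{1-z}\int_{1/M}^\infty\psi_q(u)u^{-z}\,du=\Psi_q(1-z)M^{1-z}+\sum_{m\ge2}\frac{a_m\,\varepsilon^m}{z-mq-1}.
$$

The power series converges for $|\varepsilon|<1$. By Proposition 4, adding $G_z$ to it produces a smooth function on $[0,1)$ whose Taylor series is $\sum_{m\ge2}a_m\zeta(z-mq)\varepsilon^m$. Combining the two values of $z$ with weights $c$ and $cb$ proves (10).

**Step 2: Size of the truncation error.** Write the explicit terms of (7) as $\sum_\lambda B_\lambda M^{-\lambda}$, where $\lambda$ runs over the elements of $\mathcal P$ below $\rho$. Put $S(M):=\mathcal E(M)-\sum_\lambda B_\lambda M^{-\lambda}$, and choose $\eta\in(0,\rho)$ with $[\rho-\eta,\rho+\eta]\cap\mathcal P=\emptyset$. We claim that for $k=0,1,2$,

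$$
(M\partial_M)^kS(M)=\begin{cases}O(M^{-\rho-\eta}),&M\to\infty,\\ O(M^{-\rho+\eta}),&M\to0.\end{cases} \tag{11}
$$

Let $\ell\ge2$ be the least integer with $\ell q>\rho$, so that $\ell q>\rho+\eta$. By (10), $S$ consists of at most two powers $M^{-\lambda}$ with $\lambda>\rho+\eta$, plus a smooth function of $\varepsilon$ that vanishes to order at least $\ell$ at $0$. The operator $M\partial_M=-q\varepsilon\partial_\varepsilon$ preserves this form, so Taylor's theorem gives the first bound.

For the second, let $y$ be as in Appendix B.1, with $x=n$. Since $M\partial_My=qy(1-y)$, each $(M\partial_M)^k\psi_q(n/M)$ is a polynomial in $y$ whose coefficients do not depend on $n$. The weights in (1) are summable, so $(M\partial_M)^k\mathcal E$ is continuous and bounded on $(0,\infty)$. The subtracted powers have $\lambda<\rho-\eta$, which completes (11).

Thus $g(v):=e^{\rho v}S(e^v)$ and its first two derivatives are $O(e^{-\eta|v|})$. It follows that $\hat g(t)=O\big((1+t^2)^{-1}\big)$, so $\hat g$ is integrable.

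**Step 3: Identification with $R_\rho$.** For $\max\{1-r,-2q\}<\Re s<0$, the substitution $u=n/M$ gives $\int_0^\infty\psi_q(n/M)M^{-s-1}\,dM=n^{-s}\Psi_q(s)$. Summing against the weights in (1), which is justified by absolute convergence, gives $\Phi(s;1)=\int_0^\infty\mathcal E(M)M^{-s-1}\,dM$. Splitting at $M=1$, we obtain

$$
\Phi(s;1)=\int_0^1\mathcal E(M)M^{-s-1}\,dM+\sum_\lambda\frac{B_\lambda}{s+\lambda}+\int_1^\infty S(M)M^{-s-1}\,dM.
$$

By (11) and the boundedness of $\mathcal E$, both sides are meromorphic on $-\rho-\eta<\Re s<0$, so the identity holds there. On the line $s=-\rho+it$ we have $1/(s+\lambda)=-\int_0^1M^{-\lambda-s-1}\,dM$ for each $\lambda<\rho$. Therefore

$$
\Phi(-\rho+it;1)=\int_0^\infty S(M)M^{\rho-it-1}\,dM=\hat g(t).
$$

Hence $C_\rho=\|\hat g\|_1/(2\pi)$ is finite. It is positive because $\Phi(\cdot;1)$ is a nonzero meromorphic function. Fourier inversion gives, for every $M>0$,

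$$
S(M)=\frac1{2\pi}\int_{\mathbb R}\Phi(-\rho+it;1)\,M^{-\rho+it}\,dt=R_\rho(M).
$$

This proves (7) and the bound $|R_\rho(M)|\le C_\rho M^{-\rho}$.

**Step 4: The three-term regime.** Under (8), the elements of $\mathcal P$ below $\rho$ are $r-1$, $r+\delta-1$ and $2q$. Substituting $M=N^\kappa$ in (7) gives (9), and $\varrho=(2q-r+1)/\delta>1$. The points $1-r$ and $1-r-\delta$ lie in $(-2q,0)$, where $\Psi_q$ is the integral of a positive function. This gives the signs of $A_0$ and $A_g$. Finally, $r-2q$ and $r+\delta-2q$ lie in $(-2,1)$, so Lemma 3 gives $A_f<0$. ∎
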